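# A Dimension-Free Simplex Method for Mixed Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Nash equilibria of very large zero-sum games, such as Generative Adversarial Networks (GANs), are usually approached by mirror descent, because its rate depends on the size of the game only through an entropy. We prove that the simplex method has this property too. Charge every pure strategy an independent Gumbel cost of scale $1/\beta$. For every bounded game, finite or not, we find the exact law of the perturbed equilibrium and show that it uses $O(\beta^2)$ strategies. The shadow vertex method reaches it in $O(\beta^4)$ expected pivots, whatever the number of strategies. For a worst-case $m\times n$ game, a sharper bound gives an $\varepsilon$-equilibrium in $O(\varepsilon^{-3}\log^{15/4}(mn/\varepsilon))$ pivots, and the exponent $3$ is tight for this method. Finally, we show that the method can be run from fresh Gibbs samples alone. The resulting algorithm for general GANs has no step size, averages nothing, and stores only the networks currently in play.

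## 1 Introduction

Hsieh, Liu and Cevher [11] proposed to train a GAN by computing a *mixed Nash equilibrium* (NE), a pair of distributions over generators and discriminators. They lifted entropic mirror descent to measures and reduced each iteration to sampling from a Gibbs distribution. The number of pure strategies then enters only through a relative entropy. The price, as they observe, is that each Gibbs distribution depends on every network drawn earlier in the run. To avoid storing this history they replace each distribution by its mean, which forfeits the guarantee.

Finite games have an older algorithm that needs no history. The simplex method keeps the current support, computes the weights exactly, and drops a strategy when its weight reaches zero. At the scale of a GAN, however, it looks useless. An exact equilibrium may use every strategy, and parametric simplex paths can be exponentially long [19]. The probabilistic analyses for general inputs that we know of give bounds polynomial in the number of variables, which here is infinite.

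We show that a random perturbation removes the dependence on the number of variables. Our contributions are as follows.

1. We extend the Gumbel-max trick from optimization to games. With Gumbel costs of scale $1/\beta$, every bounded zero-sum game has a unique equilibrium with an explicit determinantal law. Its support has size $O(\beta^2)$, with Poisson-type tails (**Theorem 1**).

2. We prove that the shadow vertex method finds this equilibrium in $O(\beta^4)$ expected pivots, and in $O(\beta^3\log^{3/4}(2mn))$ for $m\times n$ games (**Theorem 2**). To our knowledge, this is the first pivot bound for approximately solving worst-case matrix games that is polylogarithmic in both dimensions.

3. We implement the method with the Gibbs sampler of [11]. The implementation never generates the costs and forgets every discarded network, yet its output has exactly the same law (**Theorem 3**).

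4. We show that the support bound $\beta^2$ and the pivot bound $\beta^3$ are tight up to logarithms (**Theorem 4**).

**Related Work:** The closest results are those of Kelner and Spielman [13] and of Bach, Black, Huiberts and Kafer [2]. Like us, they leave the constraint matrix untouched, perturb the right-hand side, and follow a shadow path with a random objective. Their bounds are polynomial in the dimension. So are the average-case bounds of Borgwardt [5] and the smoothed bounds of [21, 12, 3]; for instance, [3] gives $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ for $d$ variables and $n$ constraints. Our pivot count balances progress of the objective against progress of the vertex, an idea we take from [12, 3]. Integral formulas with determinant weights also have precedents, for random linear programs [5] and random games [18]. There the matrix is random, whereas ours is arbitrary.

Althöfer [1] and Lipton and Young [16] obtain sparse approximate equilibria by subsampling a dense exact one. Theorem 1 concerns an *exact* equilibrium, and it applies along the whole simplex path. Games with strategy costs appear in [4], and the Gumbel process on general spaces in [17].

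Other methods also maintain finite ensembles. Oliehoek et al. [20] train GANs by repeatedly adding best responses and re-solving. The double oracle method, on which such schemes are modeled, can need exponentially many rounds [23], and no method based on plain best responses is polylogarithmic in the size of the game [10]. Dziwoki and Horčík [7] add fresh noise to each best response; they prove a logarithmic bound for fictitious play, and for double oracle on particular games. Particle methods [6, 22] move a fixed number of networks, and the local analysis of [22] assumes a finitely supported equilibrium.

**Notation:** The strategy spaces $X,Y$ are standard Borel, and the payoff $f:X\times Y\to[-1,1]$ is measurable. The row player chooses $x$ and minimizes. We extend $f$ bilinearly to signed measures, and identify a weight vector $w$ on points $y_1,\dots,y_q$ with $\sum_j w_j\delta_{y_j}$. The duality gap of $(\mu,\nu)$ is $\sup_y f(\mu,y)-\inf_x f(x,\nu)$. The simplex $\{z\in\mathbb R_+^p:\mathbf 1^\top z=b\}$ carries Lebesgue measure in $p-1$ of its coordinates, so its volume is $b^{p-1}/(p-1)!$. We write $|M|$ for the mass of a measure $M$. The letters $c,C$ denote positive absolute constants. Arithmetic is exact.

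## 2 Problem Formulation

Section 2.1 recalls the shadow vertex method for a finite game with strategy costs. Section 2.2 chooses the costs in a way that also makes sense for infinite games.

### 2.1 Preliminary: The Shadow Vertex Method for Finite Games

Suppose that each row $x$ has a cost $s$ and each column $y$ has a cost $t$. For $a,b>0$, let $\mathcal G(a,b)$ be the zero-sum game with payoff
$$f(x,y)+\frac sa-\frac tb .$$
Rescale a pair of mixed strategies to $z=b\mu$ and $w=a\nu$. The pair is an equilibrium exactly when there are numbers $u,v$ such that
$$
\begin{aligned}
s+f(x,w)&\ge u &&\text{for every row, with equality on the support of } z,\\
t-f(z,y)&\ge v &&\text{for every column, with equality on the support of } w.
\end{aligned}\tag{1}
$$
These are the optimality conditions, with multipliers $w$ and $u$, of the linear program
$$
\min\ \langle s,z\rangle-av\quad\text{over}\quad Q=\{(z,v):\ z\ge0,\ \mathbf 1^\top z=b,\ f(z,y)+v\le t\text{ for every column}\}.\tag{2}
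$$
The polyhedron $Q$ does not depend on $a$. For small $a$ the optimum puts all its weight on the cheapest row. The **shadow vertex method** of Gass and Saaty [8] increases $a$, and pivots along an edge of $Q$ whenever the optimal vertex changes.

### 2.2 Gumbel Costs for General Games

Fix priors $\pi$ on $X$ and $\rho$ on $Y$. Let the *rows* $(x,s)$ and the *columns* $(y,t)$ be the points of independent Poisson processes with intensities
$$\pi(dx)\,e^s ds\qquad\text{and}\qquad\rho(dy)\,e^t dt.\tag{3}$$
Equivalently, the $x_i$ are independent draws from $\pi$ and the $e^{s_i}$ are the arrival times of a unit-rate Poisson process, and likewise for the columns.

If $a,b\le\beta$, a row or column whose cost exceeds the smallest one by more than $2\beta$ is never tight in (1). Only finitely many others remain, so Section 2.1 applies. For a matrix game with uniform priors, only the cheapest copy of each strategy matters. Up to a common shift, the costs are then logarithms of independent exponential variables, that is, negated Gumbel variables.

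The Gibbs responses have densities
$$g_w(x)=\frac{e^{-f(x,w)}}{Z_w},\qquad h_z(y)=\frac{e^{f(z,y)}}{Z'_z}$$
with respect to $\pi$ and $\rho$, where $Z_w$ and $Z'_z$ are normalizing constants. The Gumbel-max trick says that the best row against a *fixed* $w$ has law $g_w\pi$. In an equilibrium, $w$ depends on the costs and is tuned so that many rows tie. This raises the following questions.

> *How many strategies tie at equilibrium? How many pivots does it take to find them? Can both numbers be bounded without reference to the size of the game?*

*Remark.* For a Wasserstein GAN, $x$ and $y$ are the parameters of the generator and of a discriminator $d_y$ bounded by $1/2$, and $f(x,y)=\mathbb E_{\mathbb P_{\rm real}}d_y-\mathbb E_{\mathbb P_x}d_y$. Any other bounded zero-sum objective is covered after rescaling.

## 3 The Simplex Method with Gumbel Costs

### 3.1 Preparation: The Law of the Equilibrium

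For lists $x_1,\dots,x_p$ and $y_1,\dots,y_q$ with weights $z$ and $w$, put $A=(f(x_i,y_j))$ and
$$L=\prod_{i=1}^p g_w(x_i)\prod_{j=1}^q h_z(y_j).$$
We use two determinants:
$$\Delta=\det\begin{pmatrix}A&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}\ \text{ if }p=q,\qquad \Gamma=\det\begin{pmatrix}A&\mathbf 1\end{pmatrix}\ \text{ if }p=q+1.$$

**Theorem 1 (Gumbel-Max Trick for Games).** *Fix $a,b>0$. Almost surely $\mathcal G(a,b)$ has a unique equilibrium, in which both players use the same number $k$ of strategies. With the supports listed in uniformly random order, its law is*
$$\sum_{k\ge1}\frac{\Delta^2L}{k^2}\ \pi^k(dx)\,\rho^k(dy)\,dz\,dw,\qquad \mathbf 1^\top z=b,\quad\mathbf 1^\top w=a.\tag{4}$$
*Moreover, for every $j\ge1$,*
$$\mathbb P(k=j+1)\le\left(\frac{e^2ab}{j}\right)^j.\tag{5}$$

The proof is in Appendices A and B. Its main step is that $L$ integrates to at most one for every choice of weights. This is where the zero-sum structure is used: the integral counts the strict saddle points of an auxiliary game, and there can be at most one.

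*Remark.* The support is smaller for simpler games. If $f$ has rank $r$, then $k\le r+1$. If $f(x,y)=\langle\varphi(x),\psi(y)\rangle$ with both features in the unit ball of a Hilbert space, the bound (5) improves to $(e^2ab/j^2)^j$.

### 3.2 Convergence Rates and Pivot Bounds

> **Algorithm 1: Gumbel Simplex**
>
> **Input:** priors $\pi,\rho$ and $\beta\ge2$.
> 1. Draw the costs (3) and set $b=\beta$.
> 2. Start at the vertex of $Q$ that puts all weight on the cheapest row.
> 3. Run the shadow vertex method on (2) from $a=0$ to $a=\beta$.
>
> **Return** $\mu=z/\beta$ and $\nu=w/\beta$.

**Theorem 2 (Convergence Rates and Pivot Bounds).** *Algorithm 1 has the following properties for every game and all priors.*

1. *There is a function $R\ge0$ of the output, with $\mathbb ER\le C\log\beta$, such that for all mixed strategies $\mu',\nu'$,*
$$f(\mu,\nu)-f(\mu',\nu)\le\frac{\mathrm{KL}(\mu'\|\pi)+R}{\beta},\qquad f(\mu,\nu')-f(\mu,\nu)\le\frac{\mathrm{KL}(\nu'\|\rho)+R}{\beta}.$$
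2. *The largest support met during the run has expected size at most $C\beta^2$.*
3. *The expected number of pivots is at most $C\beta^4$.*
4. *For an $m\times n$ game with uniform priors, it is also at most $C\beta^3\log^{3/4}(2mn)$.*

Item 1 is proved in Appendix B, and the others in Appendix C. Small supports alone would not give items 3 and 4, since there can be exponentially many bases of size $\beta^2$.

Item 1 is a statement about the *original* game. In the setting of [11], that game has an equilibrium at total relative entropy $D_0$ from the priors. Taking it for $(\mu',\nu')$ shows that the expected error in the value is $O((D_0+\log\beta)/\beta)$.

A finite $D_0$ is not needed, however. Let $X=Y=[0,1]^d$ with uniform priors, and let $f$ be $1$-Lipschitz for the maximum norm. Taking $\mu',\nu'$ uniform on cubes of side $1/\beta$ bounds the expected duality gap by $O(d\log\beta/\beta)$. For matrix games, taking point masses bounds the gap by $(\log(mn)+2R)/\beta$, which yields the following.

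**Corollary.** *For every matrix in $[-1,1]^{m\times n}$ and $\varepsilon\in(0,1/2)$, Algorithm 1 with uniform priors and $\beta=C\varepsilon^{-1}\log(mn/\varepsilon)$ has expected duality gap at most $\varepsilon$. Its expected number of pivots is*
$$O\big(\varepsilon^{-3}\log^{15/4}(mn/\varepsilon)\big).$$

## 4 From Pivoting to Sampling

The ratio test of Algorithm 1 inspects all undominated strategies, which is out of reach for a GAN. We now replace it by draws from $g_w\pi$ and $h_z\rho$. This is the sampling task of [11], and we treat it as an exact oracle. The reduction has three steps.

**Step 1: Describing the path without the costs.** The path alternates between two kinds of straight segment. In both, $k$ denotes the number of columns in use.

In a *square* state there are $k$ rows. The weights $z$ are fixed, $a$ grows at unit speed, and $w$ moves with the velocity determined by
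$$A\dot w=\dot u\,\mathbf 1,\qquad\mathbf 1^\top\dot w=1.\tag{6}$$
The slack of an unused row $x$ decreases at speed $\kappa(x)=\dot u-f(x,\dot w)$.

In a *tall* state, which is a pivot in progress, there are $k+1$ rows. The weights $w$ are fixed, $v$ grows at unit speed, and
$$A^\top\dot z=-\mathbf 1,\qquad\mathbf 1^\top\dot z=0.\tag{7}$$
The slack of an unused column $y$ decreases at speed $\kappa(y)=1+f(\dot z,y)$.

Let $\sigma$ be $2\|\dot w\|_1$ in a square state and $2\|\dot z\|_1$ in a tall one. Then $|\kappa|\le\sigma$.

**Step 2: Averaging out the unused strategies.** By (3), rows with slack near zero have intensity $e^uZ_w\,g_w\pi$ per unit of slack. Appendix A shows that, given the current state, $e^uZ_w$ is a Gamma variable with mean $k$. This suggests letting a new row enter with intensity $k\,\kappa_+g_w\pi$, in which no unknown constant remains. Columns are treated in the same way.

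**Step 3: Thinning.** We realize these intensities by proposing Gibbs samples and accepting them at random [15].

> **Algorithm 2: Gibbs Simplex**
>
> **Input:** priors $\pi,\rho$ and $\beta\ge2$.
>
> Draw $x_1\sim\pi$ and give it weight $z_1=\beta$. Draw $y_1\sim h_z\rho$ and give it weight $w_1=0$.
>
> **Until** $\mathbf 1^\top w=\beta$, move the weights according to (6) or (7), subject to two rules:
> - When a weight reaches zero, delete its strategy.
> - At Poisson rate $k\sigma$, draw a candidate: a row from $g_w\pi$ in a square state, or a column from $h_z\rho$ in a tall state. With probability $\kappa_+/\sigma$, insert it with weight zero.
>
> **Return** $\mu=z/\beta$ and $\nu=w/\beta$.

This Markov process does not have the same paths as Algorithm 1, since it ignores what earlier ratio tests revealed about the costs. The next theorem, proved in Appendix D, shows that this does not affect the output.

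**Theorem 3 (Exactness without History).** *Algorithm 2 terminates almost surely, and its output has the law (4) with $a=b=\beta$. All four items of Theorem 2 hold for it, with insertions and deletions counted as pivots. It draws $O(\beta^7)$ Gibbs samples in expectation.*

## 5 A Matching Lower Bound

For independent Gaussian payoffs, formula (4) can be evaluated in the limit of many strategies. There $k-1$ is Poisson with mean $ab$, and rows enter or leave at a rate at least of order $k$ per unit of $a$. Appendix E transfers this computation to bounded matrices of polynomial size.

**Theorem 4 (Tightness).** *For every sufficiently large $\beta$ there are $N\le\beta^C$ and two matrices in $[-1,1]^{N\times N}$ with the following properties under uniform priors. On the first, Algorithm 1 makes at least $c\beta^3/\log^{3/2}\beta$ pivots in expectation. On the second, its output has expected support size at least $c\beta^2/\log\beta$.*

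In particular, the exponent of $\varepsilon$ in the Corollary cannot be improved for Algorithm 1.

## 6 Conclusions

An entropic dependence on the size of a game is not special to mirror descent. With Gumbel costs, the classical shadow vertex method has it as well, and a Gibbs sampler is enough to run that method over a continuum of networks.

The results have limits. They do not improve the running time of multiplicative weights on explicit matrices [9], and our bound on the number of samples is larger than that of mirror descent. They do not make non-log-concave sampling easier. The bounds are polynomial in $1/\varepsilon$, so they do not give a polynomial pivot rule for exact linear programming. For games of unbounded size, the true pivot exponent lies between $3$ and $4$ and remains open.

## Appendix A: Exact Formulas for the Simplex Path

Throughout this appendix $b$ is fixed. We use only that $f$ is bounded, not that the bound is $1$.

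### A.1 A note on degeneracy

For a solution of (1), let $S,T$ be the supports of $z,w$. Let $S'\supseteq S$ and $T'\supseteq T$ be the sets of tight rows and columns.

**Lemma 5.** *Almost surely, for all $a>0$, every solution of (1) is of one of the following types.*

- *Square: $S=S'$, $T=T'$, $|S|=|T|$ and $\Delta\ne0$.*
- *Tall: $S=S'$, $T=T'$, $|S|=|T|+1$ and $\Gamma\ne0$.*
- *Row corner: $|S|=|T|=|T'|$, and one further row is tight.*
- *Column corner: $|S|=|S'|=|T|+1$, and one further column is tight.*

*For each $a$, the solution set is either a single square solution or a segment of tall solutions whose endpoints are corners. Each such segment is one pivot. For a fixed $a$, the first case holds almost surely.*

*Proof.* The vector $(s_i)_{i\in S'}$ lies in the range of $(w,u)\mapsto u\mathbf 1-A_{S',T}\,w$. The vector $(t_j)_{j\in T'}$ lies in the range of $(z,v)\mapsto v\mathbf 1+A_{S,T'}^\top z$, restricted to $\mathbf 1^\top z=b$. These ranges depend only on the locations of the points. Given the locations, any finitely many costs have a joint density, and there are countably many choices of index sets. So almost surely both maps are onto for every solution. This gives
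$$|T|\le|T'|\le|S|\le|S'|\le|T|+1.$$
Exactly one of these inequalities is strict, which yields the four types. The determinants are nonzero because a surjection between spaces of equal dimension is a bijection.

Every solvable linear program has a strictly complementary solution (Goldman–Tucker), which must be square or tall. All other solutions for the same $a$ are supported in its supports and satisfy its equalities. If it is square, $\Delta\neq0$ makes it unique. If it is tall, $\Gamma\ne0$ determines $w$, and determines $z$ as an affine function of $v$. The optimal face of $Q$ is then an edge, and strict complementarity fails exactly at its endpoints.

Finally, a tall solution on given $S,T$ forces $a=\mathbf 1^\top w$ to equal a nonconstant linear function of $(s_i)_{i\in S}$. For fixed $a$ this has probability zero. ∎

### A.2 The occupation measures

A *state* consists of the locations of the tight rows and columns together with their weights, up to reordering. On lists of $p$ rows and $q$ columns define
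$$\omega_{p,q}=\frac{L}{pq}\,\pi^p(dx)\,\rho^q(dy)\,dz\,dw .$$
Here $z$ ranges over the simplex $\mathbf 1^\top z=b$, while $w$ ranges over all of $\mathbb R_+^q$, and we put $a=\mathbf 1^\top w$. A superscript $z_i=0$ or $w_j=0$ denotes the same formula on that facet. A subscript $-i$ or $-j$ on a determinant means that row $i$ or column $j$ of $A$ is removed. Put
$$H_k=\Delta^2\,\omega_{k,k},\qquad V_k=\Gamma^2\,\omega_{k+1,k},$$
$$M'_k=\sum_{i=1}^{k+1}|\Gamma\Delta_{-i}|\,\omega_{k+1,k}^{z_i=0},\qquad M''_k=\sum_{j=1}^{k+1}|\Delta\Gamma_{-j}|\,\omega_{k+1,k+1}^{w_j=0},\qquad M_k=M'_k+M''_k.$$
Omitting the index $k$ denotes the sum over $k\ge1$.

**Lemma 6.** *The measure $H$ is the expected occupation measure of the square states with respect to $da$, and its slice (4) is the law of the equilibrium at $a$. The measure $V$ is the expected occupation measure of the tall states with respect to $dv$. The measures $M'$ and $M''$ are the expected counting measures of the row and column corners.*

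*Given the equilibrium state at $a$, both $e^uZ_w$ and $e^vZ'_z$ have the Gamma$(k,1)$ law.*

*Proof.* We use the multivariate Mecke formula [14, Chapter 4]. It states that the expectation of a sum over ordered tuples of distinct Poisson points equals the integral of the summand against the product of the intensities, with the remaining points replaced by an independent copy of the process.

Choose $p$ rows and $q$ columns to be the tight ones. Their costs satisfy
$$s_i=u-f(x_i,w),\qquad t_j=v+f(z,y_j).$$
Put $\Lambda=e^uZ_w$ and $\Lambda'=e^vZ'_z$. The intensity of the chosen points is
$$\prod_i e^{s_i}\prod_j e^{t_j}=\Lambda^p\Lambda'^{\,q}L.$$
The regions in which another row or column would violate (1) have masses $\Lambda$ and $\Lambda'$. They are empty with probability $e^{-\Lambda-\Lambda'}$.

Now change variables from costs to weights. The maps are affine, with the following Jacobians.

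| Type | Row costs | Jacobian | Column costs | Jacobian |
|---|---|---|---|---|
| square | $(w,u)\mapsto(s,a)$ | $\pm\Delta$ | $(z,v)\mapsto t$ | $\pm\Delta$ |
| tall | $(w,u)\mapsto s$ | $\pm\Gamma$ | $(z,v)\mapsto(t,v)$ | $\pm\Gamma$ |
| row corner | $(w,u)\mapsto s$ | $\pm\Gamma$ | $(z_{-i},v)\mapsto t$ | $\pm\Delta_{-i}$ |
| column corner | $(w_{-j},u)\mapsto s$ | $\pm\Gamma_{-j}$ | $(z,v)\mapsto t$ | $\pm\Delta$ |

The first line also applies at each fixed $a$. Since $du=d\Lambda/\Lambda$ and $dv=d\Lambda'/\Lambda'$, the variables $u,v$ contribute the factor
$$\Lambda^{p-1}e^{-\Lambda}d\Lambda\cdot\Lambda'^{\,q-1}e^{-\Lambda'}d\Lambda'.$$
This identifies the Gamma laws, and it integrates to $(p-1)!\,(q-1)!$. Dividing by the $p!\,q!$ orderings leaves the factor $1/(pq)$. ∎

Each pivot has two corners. So the expected number of pivots with $a$ in an interval is half the mass that $M$ gives to that interval.

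## Appendix B: Proof of the Support Bound and the Convergence Rate

### B.1 The saddle point lemma

**Lemma 7.** *For all $p,q$ and all positive weights $z,w$, we have $\int L\,d\pi^p\,d\rho^q\le1$.*

*Proof.* Take $p$ independent copies of the row process and $q$ independent copies of the column process. Consider an auxiliary zero-sum game. The minimizer picks a point $(x_i,s_i)$ from each row copy, and the maximizer picks a point $(y_j,t_j)$ from each column copy. The payoff is
$$J=\sum_{i,j}z_iw_jf(x_i,y_j)+\sum_iz_is_i-\sum_jw_jt_j.$$
Since the weights are positive, a choice is a strict saddle point of $J$ exactly when two conditions hold:

- each $(x_i,s_i)$ is the unique minimizer of $s+f(x,w)$ in its copy;
- each $(y_j,t_j)$ is the unique minimizer of $t-f(z,y)$ in its copy.

Apply the Mecke formula to each copy. The $i$-th row copy contributes
$$\int e^{s}\exp\big(-e^{s+f(x_i,w)}Z_w\big)\,ds=g_w(x_i),$$
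and the $j$-th column copy contributes $h_z(y_j)$. So $\int L\,d\pi^p\,d\rho^q$ is the expected number of strict saddle points.

If $(\xi,\eta)$ and $(\xi',\eta')$ are both saddle points, then
$$J(\xi,\eta)\le J(\xi',\eta)\le J(\xi',\eta')\le J(\xi,\eta')\le J(\xi,\eta).$$
All these are equalities, so two strict saddle points must coincide. ∎

### B.2 Proof of Theorem 1

Lemmas 5 and 6 give uniqueness and (4). Let $k=j+1$, and let the columns of $U\in\mathbb R^{k\times j}$ be an orthonormal basis of $\mathbf 1^\perp$. Writing $A$ in the basis $(U,\mathbf 1/\sqrt k)$ shows that
$$|\Delta|=k\,|\det(U^\top AU)|.\tag{8}$$
Integrate (4), first over $(x,y)$ using Lemma 7 and then over the two simplices. This gives
$$\mathbb P(k=j+1)\le\frac{(ab)^j}{(j!)^2}\,\sup_{x,y}\det(U^\top AU)^2.\tag{9}$$
The squared singular values of $U^\top AU$ sum to at most $k^2$. Their product is therefore at most $(k^2/j)^j\le e^2j^j$. Since $j!\ge e(j/e)^j$, the bound (5) follows. ∎

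For the remark after Theorem 1, note that the determinant vanishes when $j$ exceeds the rank of $f$. In the Hilbert space case, $A$ has nuclear norm at most $k$. Hence $|\det(U^\top AU)|\le(k/j)^j\le e$, and (9) gives the stated bound.

Summing (5), separately for $ab\le1$ and $ab\ge1$, gives
$$\mathbb Ek\le C(1+ab),\qquad\mathbb E\,k(k-1)\le C\,ab\,(1+ab).\tag{10}$$

### B.3 Proof of Theorem 2, item 1

Here $a=b=\beta$. By the Gibbs variational principle, for every $\mu'$,
$$\beta\big(f(\mu,\nu)-f(\mu',\nu)\big)-\mathrm{KL}(\mu'\|\pi)\le\beta f(\mu,\nu)+\log Z_w=:R_1.$$
Averaging the row equalities in (1) gives $u=\langle s,\mu\rangle+\beta f(\mu,\nu)$. Hence $R_1\le\log\Lambda-s_{\min}$, where $\Lambda=e^uZ_w$.

By Lemma 6, $\mathbb E\Lambda=\mathbb Ek$. Also $e^{s_{\min}}$ is a standard exponential variable. Therefore
$$\mathbb E(R_1)_+\le\log(1+\mathbb Ek)+1\le C\log\beta.$$
The same argument applies to $R_2=-\beta f(\mu,\nu)+\log Z'_z$. Take $R=\max(R_1,R_2,0)$. ∎

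## Appendix C: Proof of the Pivot Bounds

Let $b=\beta$. Restrict all measures to $a\in I$, where $I=(a_0,a_1]$ and $1\le a_1\le b$. Put $K=\lceil2e^2a_1b\rceil$. Let $B\ge1$ be an upper bound on $|V|$ that is valid for every column prior; we choose it below.

### C.1 From corners to boundary masses

Define
$$\partial V_k=\sum_i\int\Gamma^2\,d\omega_{k+1,k}^{z_i=0},\qquad\partial H_k=\sum_j\int\Delta^2\,d\omega_{k,k}^{w_j=0}\quad(k\ge2).$$
When $z_i=0$, the point $x_i$ enters $\Delta_{-i}^2L$ only through $g_w(x_i)$, which integrates to one. The same holds for $y_j$ in $\Gamma_{-j}^2L$ when $w_j=0$. Comparing the factors $1/(pq)$, we get
$$\sum_i\int\Delta_{-i}^2\,d\omega^{z_i=0}_{k+1,k}=k|H_k|,\qquad\sum_j\int\Gamma_{-j}^2\,d\omega^{w_j=0}_{k+1,k+1}=k|V_k|.$$
The Cauchy–Schwarz inequality now yields
$$|M_k|\le\big(k|H_k|\,\partial V_k\big)^{1/2}+\big(k|V_k|\,\partial H_{k+1}\big)^{1/2}.\tag{11}$$
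Applying it once more in $k$,
$$|M|\le\Big(\partial V\int k\,dH\Big)^{1/2}+\Big(\partial H\int k\,dV\Big)^{1/2}.\tag{12}$$

Next we bound the boundary masses by interior integrals. Let $\phi>0$ be smooth on the simplex $\{z\in\mathbb R^p_+:\mathbf 1^\top z=b\}$, with center $\bar z$ and $p\ge 2$. The divergence theorem for the field $(z-\bar z)\phi$ reads
$$\frac bp\sum_i\int_{z_i=0}\phi=\int\big(p-1+\langle z-\bar z,\nabla\log\phi\rangle\big)\phi,$$
and $\|z-\bar z\|_1\le2b$. Apply this to $L$ as a function of $z$. Apply it also to $L$ as a function of $w$ on each simplex $\mathbf 1^\top w=a$. The determinants do not depend on the weights, so
$$\partial V_k\le\int\Big(\frac{k(k+1)}b+2(k+1)\Phi\Big)dV_k,\qquad\partial H_k\le\int\Big(\frac{k(k-1)}a+2k\Psi\Big)dH_k.\tag{13}$$
Here $\Phi=\max_i|\Phi_{x_i}|$ and $\Psi=\max_j|\Psi_{y_j}|$ are the largest partial derivatives of $\log L$ in absolute value, where
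$$\Phi_x=\sum_{j=1}^k\big(f(x,y_j)-f(x,h_z\rho)\big),\qquad\Psi_y=\sum_{i=1}^k\big(f(x_i,y)-f(g_w\pi,y)\big).$$
In particular $\Phi,\Psi\le2k$.

### C.2 Large supports

Hadamard's inequality gives $\Gamma^2\le(k+1)^{k+1}$. By Lemma 7, for $k\ge K$,
$$|V_k|\le\frac{(k+1)^k}{k}\cdot\frac{(a_1b)^k}{(k!)^2}\le\Big(\frac{e^2a_1b}k\Big)^k\le2^{-k}.$$
By (5), for $k\ge K$ we also have $|H_{k+1}|\le a_12^{-k}$ and $\int a^{-1}dH_{k+1}\le2^{-k}$. Inserting these bounds in (11) and (13), and using $a_1\le k$, gives
$$|M_k|\le Ck^22^{-k}\qquad(k>K).\tag{14}$$
With $I=(0,\beta]$, this proves item 2 of Theorem 2.

From (10) and the tail bound on $V_k$ we also obtain, for $r=1,2$,
$$\int k^r\,dH\le CK^ra_1,\qquad\int\frac{k(k-1)}a\,dH\le CKb\,a_1,\qquad\int k^r\,dV\le CK^rB.\tag{15}$$

### C.3 General games

By Lemma 6, $|V|$ is the expected increase of $v$ along the path. Now $v$ is nondecreasing in $a$ by (2). It also stays in $[t_{\min}-b,\,t_{\min}+b]$, because it is the minimum of $t-f(z,y)$ over the columns. So we may take $B=2b$.

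Take $I=(0,\beta]$. By (13), (15) and $\Phi,\Psi\le 2k$, both $\partial V$ and $\partial H$ are at most $CK^2\beta$. Then (12) gives
$$|M|\le CK^{3/2}\beta\le C\beta^4.$$
This proves item 3.

### C.4 Matrix games

Let $\ell=\log(2mn)$. We improve both $B$ and the bounds on $\Phi$ and $\Psi$.

Split $(0,\beta]$ into dyadic intervals $(a_1/2,a_1]$ with $a_1\ge2$, and one interval $(0,a_1]$ with $1\le a_1<2$. During a pivot at parameter $a$, the objective (2) is constant, so $a\,\delta v=\langle s,\delta z\rangle$. Between pivots $z$ does not move. Summing over a dyadic interval,
$$\frac{a_1}2\sum\delta v\le b\,\big(\max_{i\le m}s_i-\min_{i\le m}s_i\big).$$
The range of $m$ independent Gumbel variables has mean at most $C\ell$. So we may take
$$B=Cb\ell/a_1,$$
whatever the column prior. On the remaining interval this choice is valid because $|V|\le2b$.

We now show that $\Phi_x$ is as small as it would be if the $y_j$ were independent Gibbs samples. Fix a row $x$ of the matrix and $\lambda\in\mathbb R$. Replace $\rho$ by the prior proportional to $e^{\lambda f(x,\cdot)}\rho$. This multiplies $V_k$ by
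$$\exp\Big(\lambda\sum_jf(x,y_j)-k\log\int e^{\lambda f(x,\cdot)}h_z\,d\rho\Big)\ \ge\ \exp\big(\lambda\Phi_x-k\lambda^2/2\big),$$
where the inequality is Hoeffding's lemma. The tilted measure still has mass at most $B$. Hence
$$\int_{k\le K}e^{\lambda\Phi_x}\,dV\le Be^{K\lambda^2/2}.$$
A Chernoff bound and a union bound over the $m$ rows give
$$V(k\le K,\ \Phi>r)\le B\min\{1,\,2me^{-r^2/2K}\}.$$
Integrate in $r$, and use $\Phi\le2k$ together with the tail bound on $V_k$ for $k>K$. We obtain
$$\int k\Phi\,dV\le CK\sqrt{K\ell}\,B.$$

For every choice of priors, $|H|$ is the length of $I$. Tilting $\pi$ instead of $\rho$ therefore gives, in the same way,
$$\int k\Psi\,dH\le CK\sqrt{K\ell}\,a_1.$$

Since $K\le Cb^2$, (13) and (15) yield
$$\partial V\le CKb\sqrt\ell\,B,\qquad\partial H\le CKb\sqrt\ell\,a_1.$$
By (12),
$$|M|\le CK\big(b\sqrt\ell\,a_1B\big)^{1/2}\le C\,a_1b^2\ell^{3/4}.$$
The values of $a_1$ sum to at most $2\beta$, which proves item 4. ∎

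## Appendix D: Proof of Exactness for the Gibbs Simplex

Let $b=\beta$, and restrict $H$, $V$ and $M$ to $a<\beta$. By Appendix C, $M$ is finite. The plan is to show that Algorithm 2 carries $M$ into itself, apart from one unit of mass that enters at $a=0$ and leaves at $a=\beta$.

### D.1 Matching the two sides of a corner

Every corner touches one square and one tall family of states. Consider a row corner with $z_i=0$. Let $\dot z$ be the tall velocity, and let $\dot w$ and $\kappa$ belong to the square state without row $i$. The function $\kappa$ vanishes on the other rows. So (6) and (7) give
$$\dot z_i\,\kappa(x_i)=\sum_l\dot z_l\,\kappa(x_l)=-\dot z^\top A\dot w=1.$$
At a column corner with $w_j=0$, let $\kappa$ belong to the tall state without column $j$. Then similarly
$$\dot w_j\,\kappa(y_j)=\sum_l\dot w_l\,\kappa(y_l)=1+\dot z^\top A\dot w=1.$$

Call the corner an *insertion* if the two factors are positive, and a *deletion* if they are negative. After an insertion, the motion continues with the extra strategy. After a deletion, it continues without it.

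By Cramer's rule, $|\dot z_i|=|\Delta_{-i}/\Gamma|$ and $|\dot w_j|=|\Gamma_{-j}/\Delta|$. Hence, up to reordering, each corner measure has two expressions:
$$
\begin{aligned}
M'_k&=H_k\otimes k\,|\kappa(x)|\,g_w(x)\,\pi(dx)&&=\sum_i|\dot z_i|\,\Gamma^2\,\omega_{k+1,k}^{z_i=0},\\
M''_k&=V_k\otimes k\,|\kappa(y)|\,h_z(y)\,\rho(dy)&&=\sum_j|\dot w_j|\,\Delta^2\,\omega_{k+1,k+1}^{w_j=0}.
\end{aligned}\tag{16}
$$
The right-hand expressions are the fluxes of $V$ and $H$ through the facets on which a weight vanishes. The inward flux consists of the insertions, and the outward flux of the deletions.

There are two further boundary pieces. The inward flux of $H_1$ at $w=0$ is the initial law $m_0$ of Algorithm 2. The outward flux of $H$ at $a=\beta$ is the probability measure (4), which we call $m_\beta$.

### D.2 Transport along a segment

Fix the strategies of a square or tall state. The moving weights then follow parallel lines in a bounded polytope. Along such a line, with time parameter $\tau$, let $\alpha_\pm$ be $k$ times the Gibbs average of $\kappa_\pm$. Algorithm 2 makes insertions at rate $\alpha_+$.

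In a square state, (6) gives
$$\frac{d}{d\tau}\log L=-k\dot u+kf(g_w\pi,\dot w).$$
In a tall state, (7) gives
$$\frac{d}{d\tau}\log L=-k-kf(\dot z,h_z\rho).$$
In both cases $L'=(\alpha_--\alpha_+)L$. If the line enters the polytope at time $0$, it follows that
$$L(\tau)=L(0)\,e^{-\int_0^\tau\alpha_+}+\int_0^\tau\alpha_-(\tau')L(\tau')\,e^{-\int_{\tau'}^\tau\alpha_+}\,d\tau'.\tag{17}$$

Start Algorithm 2 from the measure $m_0+M$, and stop it at its next insertion, deletion or termination. Let $\mathsf P$ be the corresponding kernel, with $\mathsf P=0$ on terminal states.

By (16), the insertions and $m_0$ place mass on the boundary, equal to the inward flux of $H+V$. The deletions place mass in the interior, with density $\alpha_-$ relative to $H+V$. These are the two sources in (17), and the exponentials there are the survival probabilities. Integrating (17) over the lines shows that the occupation measure up to the stopping time is exactly $H+V$.

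The mass stopped by an insertion therefore has density $\alpha_+$ relative to $H+V$, with the new strategy drawn from the Gibbs response weighted by $\kappa_+$. The mass stopped at the boundary is the outward flux. Lines that leave through two facets at once form a null set. Using (16) again,
$$(m_0+M)\,\mathsf P=M+m_\beta.$$

### D.3 Proof of Theorem 3

The last identity and induction on $N$ give
$$\sum_{n=1}^Nm_0\mathsf P^n\le M+m_\beta .$$
So the expected counting measure of the insertions and deletions of Algorithm 2 is at most $M$. Since $M$ is finite, the algorithm terminates almost surely. Its output law is at most $m_\beta$, and both are probability measures, so they are equal.

Item 1 of Theorem 2 depends only on the output law. Items 2–4 were deduced from bounds on $M$. All four therefore carry over.

Finally, each segment has $\ell_1$-length at most $2\beta$. A segment with $k$ columns thus draws at most $4\beta k$ candidates in expectation. By (14), the expected number of samples is at most
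$$2+4\beta\Big(1+\sum_k(k+1)|M_k|\Big)\le C\beta\,(1+\beta^2|M|)\le C\beta^7.\qquad∎$$

## Appendix E: Proof of the Lower Bound

Let $\tau=C_1\sqrt{\log\beta}$ and $N=\lceil\beta^{C_3}\rceil$. The large constants $C_1,C_2,C_3$ are chosen in this order. Let $F$ be an $N\times N$ matrix of independent standard normal entries, each conditioned to lie in $[-\tau,\tau]$.

Running Algorithm 1 on $f=F/\tau$ with parameter $\beta$ is the same as running it on $F$ with parameter $b=\beta/\tau$. We work with $F$ and fix $a\in[b/2,b]$. Let $\gamma$ denote the standard Gaussian measure on $k\times k$ matrices.

### E.1 A solvable reference law

Define a measure on tuples $(k,A,z,w)$ by
$$\mathbb G=\frac{\Delta^2}{k^2}\exp\Big(\sum_{i,j}A_{ij}(z_i-w_j)-\frac k2\|z\|_2^2-\frac k2\|w\|_2^2\Big)\gamma(dA)\,dz\,dw.$$
Substitute $A=G+z\mathbf 1^\top-\mathbf 1w^\top$, and put $W=U^\top GU=U^\top AU$. Completing the square and using (8),
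$$\mathbb G=e^{-ab}\det(W)^2\,\gamma(dG)\,dz\,dw.$$
Under $\gamma$, the variable $\det(W)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_{k-1}$ variables. Its mean is $(k-1)!$, and its $L^2$ norm is at most $k$ times its mean.

Hence $\mathbb G$ is a probability measure with a simple description. The variable $k-1$ is Poisson with mean $ab$. Given $k$, the weights are uniform on their simplices, and $G$ is an independent Gaussian matrix tilted by $\det(W)^2$.

Call $(k,A,z,w)$ *good* if all of the following hold:

1. $b^2/4\le k\le2b^2$;
2. $\|z\|_2,\|w\|_2\le100$;
3. $\max|A_{ij}|\le\tau$, and $\|Aw\|_\infty,\|A^\top z\|_\infty\le C_2\log\beta$;
4. the solution of (6) satisfies $\|\dot w\|_2\ge1/40$.

**Lemma 8.** *For large $\beta$, $\mathbb G(\text{good})\ge0.07$.*

*Proof.* Condition 1 holds with probability $1-o(1)$. Given such a $k$, we have $\mathbb E\|z\|_2^2=2b^2/(k+1)\le8$, and the same bound holds for $w$. So condition 2 fails with probability at most $0.002$.

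For condition 3, all weights are at most $C\log\beta/b$ with probability $1-o(1)$. Moreover
$$(Aw)_i=(Gw)_i+az_i-\|w\|_2^2,\qquad(A^\top z)_j=(G^\top z)_j+\|z\|_2^2-bw_j.$$
Under $\gamma$, and given condition 2, the event that $\max|G_{ij}|>\tau-1$ or that an entry of $Gw$ or $G^\top z$ exceeds $100\tau$ in absolute value has probability $o(k^{-2})$. By the Cauchy–Schwarz inequality, its tilted probability is $o(1)$. So conditions 1–3 hold together with probability at least $0.99$.

For condition 4, write $\dot w=\mathbf 1/k+U\theta$. The equation $U^\top A\dot w=0$ becomes
$$\theta=-k^{-1/2}\,W^{-1}\big(\zeta+\sqrt k\,U^\top z\big),\qquad\zeta=U^\top G\mathbf 1/\sqrt k.$$
Here $\zeta$ is a standard Gaussian vector independent of $W$ and $z$.

Let $d_l$ be the distance from column $l$ of $W$ to the span of the other columns. Then $\|W^{-1}\|_{\rm F}^2=\sum_ld_l^{-2}$. The tilt turns the $\chi_1^2$ law of $d_l^2$ into $\chi_3^2$. By Markov's inequality, $\sum_ld_l^2\le300(k-1)$ with probability at least $0.99$. In that case $\|W^{-1}\|_{\rm F}^2\ge(k-1)/300$.

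Given $W$, the Paley–Zygmund inequality shows that $\|W^{-1}\zeta\|_2^2\ge\|W^{-1}\|_{\rm F}^2/2$ with probability at least $1/12$. Shifting $\zeta$ cannot lower this probability, because a shift cannot increase the Gaussian measure of a symmetric convex set (Anderson's inequality). So for every $k\ge2$ we have $\|\theta\|_2^2\ge1/1200$ with probability at least $0.082$. Combining this with conditions 1–3 proves the lemma. ∎

### E.2 Comparison with the finite matrix

Average (4) over $F$, and record the $k\times k$ block $A$ on the supports. Where $\max|A_{ij}|\le\tau$, the truncated Gaussian density is at least the untruncated one. On the good set, the averaged law therefore has density with respect to $\mathbb G$ at least
$$\Big(\frac{N(N-1)\cdots(N-k+1)}{N^k}\Big)^2\ \mathbb E\left[\Big(\frac{e^{\|w\|_2^2/2}}{Z_w}\cdot\frac{e^{\|z\|_2^2/2}}{Z'_z}\Big)^k\ \middle|\ A\right].\tag{18}$$
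The expectation is over the entries outside the block. The first factor is $1-o(1)$.

Fix a good tuple. We claim that with probability $1-o(1)$ over the outside entries,
$$Z_w\le(1+\tfrac1k)e^{\|w\|_2^2/2},\qquad Z'_z\le(1+\tfrac1k)e^{\|z\|_2^2/2},\qquad\int|\kappa|\,g_w\,d\pi\ge c.\tag{19}$$

Indeed, $Z_w$ is the average of $e^{-F(x,w)}$ over the $N$ rows. By condition 3, the rows of the block contribute at most $k\beta^{C_2}/N$. The other terms are independent. They have mean at most $e^{\|w\|_2^2/2}$ and bounded variance, because symmetric truncation lowers the moment generating function. For large $C_3$, Chebyshev's inequality gives the first bound. The second follows by symmetry.

For the third bound, consider a row $x$ outside the block. Its entries in the $k$ support columns are within total variation $o(1)$ of a standard Gaussian vector. So with probability at least $0.9$ it satisfies both
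$$|F(x,w)|\le1000\qquad\text{and}\qquad|\kappa(x)|=|\dot u-F(x,\dot w)|\ge\|\dot w\|_2/10.$$
With probability $1-o(1)$, at least half of all rows do so. Together with the bound on $Z_w$ and condition 4, this proves (19).

On the event (19), the quantity inside the expectation in (18) is at least $e^{-2}$. Lemma 8 then gives, for the equilibrium at $a$ and on average over $F$,
$$\mathbb Ek\ge cb^2,\qquad\mathbb E\Big[k\int|\kappa|\,g_w\,d\pi\Big]\ge cb^2.$$
By (16), the second expectation is the expected number of row corners per unit of $a$. Integrating over $a\in[b/2,b]$ shows that the expected number of pivots, averaged over $F$, is at least $cb^3$. The first bound, taken at $a=b$, applies to the output.

For each of the two quantities, some realization of $F$ attains at least the average. Since $b=\beta/(C_1\sqrt{\log\beta})$, Theorem 4 follows. ∎
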